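\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\def\cl#1{\mathcal{#1}}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\def\tr{\operatorname{Tr}}
\def\re{\operatorname{Re}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the quantum Bhattacharyya inequality
and its attainment for Gaussian states\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tsuda established quantum Bhattacharyya inequalities of Types S, R and L,
and found uniformly optimum estimators attaining them for polynomials of the
amplitude of a Gaussian state. We give a short proof of all four of his
theorems, in which no higher logarithmic derivative and no information matrix
is computed. An estimator attains the bound exactly when its product with the
state is a linear combination of the state and its derivatives. On the
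Gaussian model the annihilation and creation operators act as first-order
differential operators in the amplitude, so for a complex amplitude every
polynomial passes this test. For a real amplitude the same rule shows that
only polynomials of degree at most two have a uniformly optimum estimator of
finite variance. This extends Tsuda's negative result for the cube from
polynomial observables to all measurements.
\end{abstract}

\section{Introduction}

A basic problem of quantum estimation is to minimize the variance among
unbiased measurements. The quantum Cram\'er-Rao inequalities bound the variance
in terms of the first derivative of the state \cite{helstrom,holevo}. They are
attained for the amplitude of a Gaussian state \cite{yuen-lax}, but nonlinear
functions of the amplitude, such as the energy, call for higher derivatives.

Bounds with higher derivatives are due to Bhattacharyya \cite{bhattacharyya} in
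classical statistics, and to Brody and Hughston \cite{brody} for pure states.
For mixed states, Tsuda \cite{tsuda} obtained three such bounds and showed that
they are attained in the Gaussian model. Attainment takes up most of his proof.
He finds the right and left logarithmic derivatives of all orders, evaluates
the information matrices by a four-dimensional Gaussian integral, and checks
term by term that the resulting triple sums do not depend on the parameter. For
a real amplitude he also solves for three symmetric logarithmic derivatives.

The inequalities have since been derived in other ways. Parthasarathy
\cite{partha} combines the Schwarz inequality with Naimark's theorem in finite
dimension, and Gessner and Smerzi \cite{gessner} optimize the classical bound
over measurements. For Gaussian states, the matrices of the related Barankin
bounds are evaluated in \cite{reichert,mukho}. We know of no second proof of
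Tsuda's attainment theorems.

Here we replace the computations by two observations.
\begin{enumerate}
\item All three bounds are Bessel's inequality. Hence an estimator $T$ attains
the Type R bound of order $k$ exactly when $\rho T$ is a linear combination of
the derivatives of $\rho$ of orders $0,\dots,k$, and similarly for the other
types. The coefficients need not be known.
\item Multiplying the Gaussian state by $a$ or $a^\dag$ amounts to applying a
first-order differential operator in the amplitude. Multiplying by a
polynomial of degree $k$ therefore gives such a linear combination.
\end{enumerate}

The ingredients are known. The Hilbert space approach to quantum variance
bounds is Holevo's \cite{holevo}; see also \cite{tsang}. The classical
prototype of our argument is the attainment of Bhattacharyya bounds by
polynomials in an exponential family \cite{fend}, and the classical counterpart
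of the holomorphic case is in \cite{holevo72}. The first-order rule is standard
in quantum optics \cite{gardiner}, and \cite{tsuda} also starts from it. A
related degree-preserving property of Gaussian states is used for Bayesian
estimation in \cite{gandar}. For the negative result we adapt the criterion of
Lehmann and Scheff\'e \cite{ls}. Our contribution is to combine these so that
the computations listed above disappear, and to complete the result for a real
amplitude. No result of \cite{tsuda} is assumed.

Section 2 fixes the notation. Section 3 states the inequalities with their
equality conditions, and Section 4 states the results for the Gaussian model.
The proofs are in Appendices A and B, respectively. The theorems are numbered
as in \cite{tsuda}.

\section{Setup}

Let $\rho_\theta$ be a smooth family of injective density operators on a
Hilbert space $\cl H$, with $\theta$ in $\Theta=\R$ or $\C$. A complex
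parameter is also written $\zeta=x+iy$. An estimator is a positive operator
valued measure (POVM) $M$ on $\Theta$. Its mean and variance are
\[
 E[M]=\int\omega\tr[\rho_\theta M(d\omega)],\qquad
 V[M]=\int|\omega-E[M]|^2\tr[\rho_\theta M(d\omega)].
\]
It is unbiased for a smooth $g:\Theta\to\Theta$ if $E[M]=g(\theta)$ for all
$\theta$. It is uniformly optimum if, in addition, no unbiased estimator has a
smaller variance at any point.

An extension is a Hilbert space containing $\cl H$, on which $\rho_\theta$ is
extended by zero. Adding an ancilla in a state $f_0$ is an example, with
$\cl H$ identified with $\cl H\otimes f_0$. We use two textbook facts
\cite{ag}.
\begin{itemize}
\item Every POVM is the compression to $\cl H$ of a projection valued measure
on an extension (Naimark). So we identify an estimator with a normal operator
$T$ on an extension, self-adjoint if $\Theta=\R$.
\item A densely defined symmetric operator $X$ on $\cl H$ extends to a
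self-adjoint operator on $\cl H\oplus\cl H$, because $X\oplus(-X)$ has equal
deficiency indices. By the estimator $X$ we mean any self-adjoint operator
extending $X$, on $\cl H$ or on an extension.
\end{itemize}

\noindent
{\bf Definition of the inner products.} \
Fix $\rho=\rho_\theta$ and write $X\circ Y=(XY+YX)/2$. For Types S, R and L,
respectively, put
\[
 \cl E(X)=X\circ\rho,\quad \rho X,\quad X\rho,
 \qquad\text{and}\qquad
 \langle X,Y\rangle=\tr[\cl E(X)Y^\dag].
\]
For unbounded operators these formulas are read as statements about matrices in
an orthonormal basis with $\rho u_n=p_nu_n$. Then $\cl E$ multiplies $X_{mn}$
by $w_{mn}=(p_m+p_n)/2$, $p_m$ or $p_n$, and
$\langle X,Y\rangle=\sum w_{mn}X_{mn}\overline{Y_{mn}}$. We disregard entries
of weight zero. Thus $\cl E$ is injective and $\langle\cdot,\cdot\rangle$ is a
weighted $\ell^2$ inner product, whose norm we denote by $\|\cdot\|_\rho$.

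If $T$ has mean $g$ and finite variance, then each $u_n$ with $p_n>0$ lies in
the common domain of $T$ and $T^\dag$. By normality,
$V[T]=\sum p_n\|(T-g)u_n\|^2=\sum p_n\|(T-g)^\dag u_n\|^2$. So for all three
types
\begin{equation}\label{eq:var}
 E[T]=\tr[\cl E(T)],\qquad V[T]=\|T-g\|_\rho^2 .
\end{equation}

\noindent
{\bf Regularity.} \
As usual for bounds of this kind, and as is tacit in \cite{tsuda}, in Section 3
estimators of finite variance are assumed to allow differentiation under the
trace:
\begin{equation}\label{eq:reg}
 \delta E[T]=\tr[(\delta\rho_\theta)T]
\end{equation}
for each partial derivative $\delta$ that occurs. In Section 4 nothing is
assumed, since we prove (\ref{eq:reg}) for the Gaussian model.

\section{The inequality and its equality condition}

Fix $k\ge1$. Let $D$ be the column of derivatives $\delta_j$ given by
\[
 \frac{d^p}{d\theta^p}\quad(1\le p\le k)\quad\text{if }\Theta=\R,
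 \qquad
 \partial^p\bar\partial^q\quad(1\le p+q\le k)\quad\text{if }\Theta=\C,
\]
where $\partial=(\partial_x-i\partial_y)/2$ and
$\bar\partial=(\partial_x+i\partial_y)/2$. For each type, the column $L$ of
logarithmic derivatives and the information matrix $J$ are defined by
\[
 \cl E(L_j)=\delta_j\rho_\theta,\qquad J_{jl}=\langle L_j,L_l\rangle .
\]
We indicate the type by a superscript, and suppose that $J$ is finite and
invertible. Finally, put
\[
 d=D[\bar g],\qquad
 \cl V_k=\operatorname{span}_\C\{\rho_\theta,\
 \delta_1\rho_\theta,\ \delta_2\rho_\theta,\dots\}.
\]

\subsection{Type S, for a real parameter}

\begin{theorem}
Let $\Theta=\R$. Every unbiased estimator $T$ of $g$ satisfies
\[
 V[T]\ge d^\dag(J^S)^{-1}d .
\]
When $V[T]$ is finite, equality holds if and only if
$T\circ\rho_\theta\in\cl V_k$. If $g+d^\dag(J^S)^{-1}L^S$ is a self-adjoint
operator independent of $\theta$, it is unbiased and attains the bound
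everywhere, so it is uniformly optimum.
\end{theorem}

Here $J^S_{jl}=\re\tr[\rho L_jL_l]$. The real part is not printed in
\cite{tsuda}, but it is needed. For example, let
$2\rho_\theta=1+\theta\sigma_x+\theta^2\sigma_y/2+\sigma_z/2$ near $0$, with
$T=\sigma_x$ and $k=2$. At $\theta=0$ we have $L_1=\sigma_x$ and
$L_2=\sigma_y$, and without the real part the bound would read $1\ge4/3$.

\subsection{Types R and L, for a complex parameter}

\begin{theorem}
Let $\Theta=\C$. Every unbiased estimator $T$ of $g$ satisfies
\[
 V[T]\ge d^\dag(J^R)^{-1}d,\qquad V[T]\ge d^\dag(J^L)^{-1}d .
\]
When $V[T]$ is finite, equality holds in the first if and only if
$\rho_\zeta T\in\cl V_k$, and in the second if and only if
$T\rho_\zeta\in\cl V_k$. If $g+d^\dag(J^R)^{-1}L^R$ or $g+d^\dag(J^L)^{-1}L^L$
is a normal operator independent of $\zeta$, it is unbiased and attains the
corresponding bound everywhere, so it is uniformly optimum.
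\end{theorem}

Our $\bar g$ is the function $\overline{g(\zeta)}$, which is written
$g(\bar\zeta)$ in \cite{tsuda}. Both theorems are proved in Appendix A.

\section{Application to Gaussian states}

Let $\{e_n\}_{n\ge0}$ be an orthonormal basis, $ae_n=\sqrt n\,e_{n-1}$ the
annihilation operator, and
$\ket\alpha=e^{-|\alpha|^2/2}\sum_n\alpha^ne_n/\sqrt{n!}$ the coherent vectors.
For a known $N>0$ the Gaussian model is
\[
 \rho_\zeta=\int_\C\phi(\alpha-\zeta)\ket\alpha\bra\alpha\,d^2\alpha,
 \qquad \phi(\alpha)=\frac{e^{-|\alpha|^2/N}}{\pi N}.
\]
This is the displaced thermal state \cite{gardiner,holevo}. Its eigenvectors
are $u_n=\exp(\zeta a^\dag-\bar\zeta a)e_n$, and
\begin{equation}\label{eq:spec}
 p_n=\frac{N^n}{(N+1)^{n+1}},\qquad
 |\langle u_n\ket\alpha|^2
 =e^{-|\alpha-\zeta|^2}\frac{|\alpha-\zeta|^{2n}}{n!}.
\end{equation}
Polynomials $X$ in $a,a^\dag$ act on the space $\cl S$ of vectors with rapidly
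decreasing coefficients, which contains all $\ket\alpha$ and $u_n$. Since
$\|Xu_n\|$ grows polynomially in $n$, all polynomial estimators below have
finite variance.

\begin{theorem}
Let $\Theta=\R$. The estimator
\begin{equation}\label{eq:sq}
 T_2=\frac{N(N+1)}{(2N+1)^2}(a^2+a^{\dag2})
 +\frac{N^2+(N+1)^2}{(2N+1)^2}(a^\dag a-N)
\end{equation}
is unbiased for $\theta^2$ and attains the Type S bound everywhere for $k\ge2$.
Hence it is uniformly optimum.

No estimator is uniformly optimum for $\theta^3$. More generally, $g$ has a
uniformly optimum estimator of everywhere finite variance if and only if it is
a polynomial of degree at most two.
\end{theorem}

The proof is in Appendix B.1.

\medskip
For a complex amplitude, let $b$ be the annihilation operator of an ancilla in
its vacuum $f_0$. The normal operator $a+b^\dag$ describes the heterodyne
measurement. Put also
\begin{equation}\label{eq:Gmn}
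 G_{m,n}=\sum_{j=0}^{\min(m,n)}(-1)^j(N+1)^j\,j!\binom mj\binom nj\,
 a^{m-j}(a^\dag)^{n-j}.
\end{equation}

\begin{theorem}
Let $\Theta=\C$, and let $g(\zeta)=\sum c_{m,n}\zeta^m\bar\zeta^n$ have degree
at most $k$. In each case below, $T$ is unbiased for $g$ and attains the stated
bound everywhere. Hence it is uniformly optimum.
\begin{enumerate}
\item[\rm(i)] $g$ holomorphic: $T=\sum c_{m,0}(a+b^\dag)^m$, Type R.
\item[\rm(ii)] $g$ antiholomorphic: $T=\sum c_{0,n}(a^\dag+b)^n$, Type L.
\item[\rm(iii)] $g$ real-valued: $T=\sum c_{m,n}G_{m,n}$, Types R and L.
\end{enumerate}
\end{theorem}

The proof is in Appendix B.2.

\medskip
These are the estimators of \cite{tsuda}, up to two misprints that matter only
for non-real coefficients. In (ii) we follow the formula in the proof there,
whose coefficients are not conjugated. In (iii), the substitution
$j=\min(m,n)-r$ turns the printed formula into $\sum c_{m,n}G_{n,m}$. The
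indices must be exchanged, because $\zeta$ is the mean of $a$ and not of
$a^\dag$.

\bigskip\bigskip
\noindent
{\LARGE\bf Appendices}

\appendix
\section{Proof of Theorems 1 and 2}

Fix the type and the point $\theta$. We may suppose that $V[T]<\infty$. By the
conjugate of (\ref{eq:reg}) and $\tr[\delta_j\rho]=0$,
\[
 \langle L_j,T-g\rangle=\tr[(\delta_j\rho)(T-g)^\dag]=\delta_j\bar g=d_j .
\]
Since $J$ is the Gram matrix of the $L_j$, the orthogonal projection of $T-g$
onto their span is $d^\dag J^{-1}L$, and its squared norm is $d^\dag J^{-1}d$.
Bessel's inequality and (\ref{eq:var}) give $V[T]\ge d^\dag J^{-1}d$.

Equality holds exactly when $T-g$ lies in the span of the $L_j$. As $\cl E$ is
injective, this means that $\cl E(T)-g\rho$ lies in the span of the
$\delta_j\rho$. That is equivalent to $\cl E(T)\in\cl V_k$, because taking the
trace forces the coefficient of $\rho$ to be $g$.

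Finally, if an estimator equals $g+d^\dag J^{-1}L$ at every point, then by
(\ref{eq:var}) its mean is $g$ and its variance is $d^\dag J^{-1}d$.
\hfill$\Box$

\section{Proofs of Theorems 3 and 4}

The first lemma carries the argument. The second only verifies the standing
assumptions of Section 3.

\begin{lemma}\label{lem:rule}
For each polynomial $X$ in $a,a^\dag$ of degree at most $k$, there is a scalar
differential operator $\widehat X$ in $x,y$ of order at most $k$ with
$X\rho_\zeta=\widehat X\rho_\zeta$. It is given by linearity and
\begin{equation}\label{eq:rule}
 \widehat a=\zeta+N\bar\partial,\qquad
 \widehat{a^\dag}=\bar\zeta+(N+1)\partial,\qquad
 \widehat{XY}=\widehat Y\widehat X .
\end{equation}
In particular $\tr[X\rho_\zeta]=\widehat X1$, and for $\Theta=\C$ both
$X\rho_\zeta$ and $\rho_\zeta X$ belong to $\cl V_k$.
\end{lemma}

\noindent
{\bf Proof.} \
We read all identities between vectors of $\cl S$, so that multiplication by
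$X$ commutes with integrals and derivatives. The definition of $\ket\alpha$
gives
\[
 a\ket\alpha\bra\alpha=\alpha\ket\alpha\bra\alpha,\qquad
 a^\dag\ket\alpha\bra\alpha
 =\Big(\bar\alpha+\frac{\partial}{\partial\alpha}\Big)\ket\alpha\bra\alpha .
\]
The weight $\phi=\phi(\alpha-\zeta)$ satisfies
\[
 \alpha\phi=(\zeta+N\bar\partial)\phi,\qquad
 \bar\alpha\phi=(\bar\zeta+N\partial)\phi,\qquad
 -\frac{\partial\phi}{\partial\alpha}=\partial\phi .
\]
Integrating against $\phi$, by parts for $\partial/\partial\alpha$, gives the
first two formulas. The third follows from
$XY\rho_\zeta=X\widehat Y\rho_\zeta=\widehat Y(X\rho_\zeta)$. Lastly,
$\tr\rho_\zeta=1$, $\rho_\zeta X=(X^\dag\rho_\zeta)^\dag$, and $\cl V_k$ is
closed under adjoints.
\hfill$\Box$

\begin{lemma}\label{lem:reg}
If an estimator $T$ has finite variance at $\zeta_0$, then its mean $h(\zeta)$
exists and is smooth on all of $\C$, and {\rm(\ref{eq:reg})} holds at $\zeta_0$
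for every partial derivative in $x,y$. The information matrices are finite and
invertible.
\end{lemma}

\noindent
{\bf Proof.} \
Put $\sigma=\rho_{\zeta_0}^{1/2}$. By (\ref{eq:spec}),
$\|\sigma^{-1}\ket\alpha\|=\sqrt{N+1}\,e^{|\alpha-\zeta_0|^2/(2N)}$, whereas
$\phi$ decays like $e^{-|\alpha|^2/N}$. Hence
\[
 F_\zeta=\sigma^{-1}\rho_\zeta
 =\int\phi(\alpha-\zeta)\,\sigma^{-1}\ket\alpha\bra\alpha\,d^2\alpha
\]
is smooth in trace norm. Finite variance means that $T\sigma$ is
Hilbert-Schmidt. So the first absolute moment of $T$ in the state $\ket\alpha$
is at most $\|T\sigma\|\,\|\sigma^{-1}\ket\alpha\|$, and Fubini's theorem gives
$h(\zeta)=\tr[(T\sigma)F_\zeta]$. Therefore $h$ is smooth and
$\delta h=\tr[(T\sigma)\delta F]=\tr[(\delta\rho)T]$.

Since $\sigma^{-1}\delta\rho=\delta F$ and its adjoint are Hilbert-Schmidt,
$J^R$ and $J^L$ are finite. So is $J^S$, as $(p_m+p_n)/2\ge p_m/2$. The
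$\delta_j\rho$ are linearly independent, because
$\bra\alpha\rho_\zeta\ket\alpha$ is a Gaussian function of $\alpha-\zeta$ and
the derivatives of a Gaussian are linearly independent. Thus the $L_j$ are
independent, and their Gram matrix is invertible.
\hfill$\Box$

\subsection{Proof of Theorem 3}

Write $a=Q+iP$ with $Q,P$ symmetric, and put $v=(2N+1)/4$ and $Z=P^2-v$. In
terms of the real differential operators
\[
 A=x+v\partial_x,\qquad B=y+v\partial_y,\qquad
 C=B^2-v-\tfrac1{16}\partial_x^2,
\]
the rule (\ref{eq:rule}) reads
\[
 \widehat Q=A-\tfrac i4\partial_y,\qquad
 \widehat P=B+\tfrac i4\partial_x,\qquad
 \widehat Z=C+\tfrac i2B\partial_x .
\]
For any smooth $f$ we have
\begin{equation}\label{eq:axis}
 Cf=v^2f_{yy}-\tfrac1{16}f_{xx}\qquad\text{on the axis }y=0 .
\end{equation}
If $X$ is a symmetric polynomial, then averaging
$X\rho_\zeta=\widehat X\rho_\zeta$ with its adjoint gives
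$X\circ\rho_\zeta=(\re\widehat X)\rho_\zeta$. Here $\re$ takes the real part of
the coefficient of each $\partial_x^p\partial_y^q$.

\subsubsection*{Optimality in degree at most two}

Since $a^2+a^{\dag2}=2(Q^2-P^2)$ and $a^\dag a=Q^2+P^2-\frac12$, the estimator
(\ref{eq:sq}) is $T_2=Q^2-v+Z/(16v^2)$. Hence
\[
 \re\widehat{T_2}=A^2-\tfrac1{16}\partial_y^2-v+\frac{C}{16v^2}.
\]
By (\ref{eq:axis}) the $y$-derivatives cancel on the axis, leaving
\[
 T_2\circ\rho_\theta
 =\Big(A^2-v-\frac{\partial_x^2}{256v^2}\Big)\rho_\theta .
\]
This belongs to the space $\cl V_2$ of the real model, and its trace is
$\theta^2$. Likewise $Q\circ\rho_\theta=A\rho_\theta$ belongs to $\cl V_2$ and
has trace $\theta$. By Theorem 1, $c_0+c_1Q+c_2T_2$ attains the Type S bound
for $c_0+c_1\theta+c_2\theta^2$ at every point.

\subsubsection*{Non-existence for every other function}

Let $T$ be uniformly optimum for $g$, with finite variance. Let $h$ be its mean
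on $\C$, given by Lemma \ref{lem:reg}, so that $h=g$ on the axis.

Suppose that $Y$ is a symmetric polynomial whose mean vanishes on the axis. Let
$\Pi$ be the projection onto $\cl H$, and let $t\in\R$. The operator $\Pi T+tY$
is symmetric on $\cl S\cap\operatorname{dom}T$, which contains the eigenvectors
$u_n\in\cl H$ of every $\rho_\theta$ with $\theta\in\R$. It is therefore an
unbiased estimator of $g$. Comparing second moments, with the inner product of
Type S,
\[
 \|T\|_\rho^2\le\sum_np_n\|\Pi(T+tY)u_n\|^2
 \le\|T\|_\rho^2+2t\langle Y,T\rangle+t^2\|Y\|_\rho^2 .
\]
As $t$ is arbitrary, $\langle Y,T\rangle=\tr[(Y\circ\rho_\theta)T]=0$. By Lemma
\ref{lem:reg}, this says that $(\re\widehat Y)h=0$ on the axis.

We apply this to $Z$ and $W=Q\circ Z$. From $[C,A]=-\frac18\partial_x$ and
$[\partial_y,B]=1$,
\[
 \re\widehat Z=C,\qquad
 \re\widehat W=A\circ C+\tfrac18(\partial_y\circ B)\partial_x
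 =AC+\tfrac18B\partial_x\partial_y .
\]
Applying these operators to $1$ shows that $Z$ and $W$ have means $y^2$ and
$xy^2$, which vanish on the axis. Consequently
\[
 Ch=0,\qquad ACh+\tfrac v8h_{xyy}=0\qquad\text{on the axis}.
\]
Since $A$ differentiates only along the axis, the first equation gives $ACh=0$
there, and so $h_{xyy}=0$. By (\ref{eq:axis}) the first equation also gives
$g''=16v^2h_{yy}$. Hence $g'''=0$.

Finally, $Q^3-3vQ$ has mean $(A^3-3vA)1=x^3$ and finite variance. A uniformly
optimum estimator of $\theta^3$ would thus have finite variance, which we have
just excluded.
\hfill$\Box$

\subsection{Proof of Theorem 4}

Put $G=\sum c_{m,n}G_{m,n}$, a polynomial of degree at most $k$. Note that
$j!\binom mj\zeta^{m-j}=\partial^j\zeta^m$ and that $\partial$ commutes with
$\bar\zeta$. So Lemma \ref{lem:rule} and the binomial theorem give
\[
 \tr[G_{m,n}\rho_\zeta]
 =\sum_{j=0}^n\binom nj\big(\bar\zeta+(N+1)\partial\big)^{n-j}
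 \big(-(N+1)\partial\big)^j\zeta^m
 =\bar\zeta^n\zeta^m .
\]
Thus $\rho_\zeta G$ and $G\rho_\zeta$ have trace $g(\zeta)$, and by the same
lemma they belong to $\cl V_k$.

On the extended system $b\rho_\zeta=0$ and $\rho_\zeta b^\dag=0$, because the
ancilla is in its vacuum. Hence $\rho_\zeta T=\rho_\zeta G$ in case (i), and
$T\rho_\zeta=G\rho_\zeta$ in case (ii). In case (iii), $G$ is symmetric because
$G_{m,n}^\dag=G_{n,m}$ and $\overline{c_{m,n}}=c_{n,m}$. Then $T$ is a
self-adjoint extension of $G$, and both identities hold. In each case $T$ is
unbiased by (\ref{eq:var}) and satisfies the equality condition of Theorem 2 at
every point.
\hfill$\Box$

\end{document}
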